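# Sharp Transfer Bounds for Random Graph Shift without a Truncated-Spectrum Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies graph classification by message-passing networks when the random graph model of each class changes between domains. Wan, Mu and Kaski (2026) bound the transfer penalty by a product of divergence, geometry and amplitude factors, assuming that the loss lies in a finite-rank subspace of a reproducing kernel Hilbert space. For networks with smooth activations, we prove a product bound without that assumption. The geometry factor is explicit in the graph size $N$. The amplitude is the source risk plus a remainder whose order grows with the smoothness.

For reweightings of the latent distribution, the bound holds for measurable graph kernels and is optimal up to a factor depending only on that order. For smooth latent models, it also covers Wasserstein shifts and changes of graph size, at the cost of an arbitrarily small power of $N$. For $a\ge1/2\ge b>0$, source risk $N^{-a}$ and shift $N^{-b}$ give target risk at most $N^{-2ab+o(1)}$, whereas Lipschitz theory gives $N^{-b}$. We determine the optimal exponent and show that ReLU networks admit no such improvement.

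## 1 Introduction

Graph classifiers are often tested on graphs that differ from their training data in composition, connectivity or size. Random graph models (RGMs) describe such changes precisely, since a shift of domain becomes a shift of a latent distribution, a kernel or a feature map.

The usual tools give limited guarantees here. A Lipschitz argument charges a penalty proportional to the shift, however well the source task has been learned. A change of measure rewards a small source risk, but a shift of size $\Delta$ in each of $N$ nodes costs a factor exponential in $N\Delta^2$.

Wan, Mu and Kaski (2026, Theorem 3.1) propose a bound in which shift and accuracy multiply:
$$
\epsilon_T\le\epsilon_S+\sqrt{\Delta_D}\,\sqrt{C/\lambda_r}\,(K'\Xi+K''). \tag{1}
$$
Here $\Delta_D$ is a latent Wasserstein term, and the loss is assumed to lie in the span of the top $r$ eigenfunctions of a kernel operator with eigenvalues $\lambda_i$. The amplitude $K'\Xi+K''$ contains distances to the unknown labeler, an optimization term that needs a reachability assumption, and a convergence term of order $N^{-1/(2D+2)}\sqrt{\log N}$ in latent dimension $D$.

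The spectral assumption is restrictive. If $\bar z$ is the mean of a continuously distributed node feature, the losses $|\bar z-a|$ span an infinite-dimensional space as the bias $a$ varies. So no single kernel and rank cover even these linear models. This leads to the question:

*Does a product bound follow from the architecture itself, and what is the best such bound?*

We answer it through the sampling noise of the source graphs. The empirical latent distribution of an $N$-node graph fluctuates at scale $N^{-1/2}$. A small source risk therefore forces the hypothesis and the labeler to have nearly equal derivatives with respect to the latent distribution. These derivatives control the error at much larger shifts.

**Contributions.** Theorem 3.1 is a product bound for smooth message-passing neural networks (MPNNs) that needs neither spectral truncation nor reachability. Theorem 4.1 is a matching lower bound. Corollary 3.2 gives the optimal transfer exponent, and a size-transfer bound whose remainder is smaller than any power of $1/N$.

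Our hypotheses and those of (1) are not nested, because we require smooth activations. Proposition 4.2 shows that this requirement cannot be dropped. For completeness, Proposition 3.6 also sharpens (1) under its own spectral assumption.

**Related Works.** Wasserstein bounds for domain adaptation are due to Redko et al. (2017) and Shen et al. (2018). Graph metrics in which MPNNs are Lipschitz were developed by Chuang and Jegelka (2022), Levie (2023) and Rauchwerger et al. (2024). Convergence on RGMs was studied by Keriven et al. (2020), Maskey et al. (2022) and Cordonnier et al. (2024). Levin et al. (2025) and Zhu et al. (2026) give recent transfer bounds. The shift and sampling terms in these results do not shrink with the source risk.

For size transfer, Levin and Chandrasekaran (2026) bound worst-case errors with remainders $O(N^{-1/2})$ for transformers and $O(1/N)$ for polynomial models. Tahmasebi and Weber (2026) obtain rates under decay conditions on the task.

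The closest multiplicative results are the transfer inequalities of Kalavasis et al. (2024). They treat exact polynomials, through log-concave reference measures or conditioning on the Boolean cube. Our networks need not be polynomials, and our latent laws need not be log-concave.

Truncating and then extrapolating is classical for analytic functions (Demanet and Townsend, 2019; see Adcock et al., 2026, for high dimensions). Our proofs also draw on the expansions of von Mises (1947) and Hoeffding (1948), on higher-order differences as used by Bobkov et al. (2019), and on differentiation in the bias of a product measure (Russo's formula; see Arpe and Mossel, 2010).

## 2 Preliminaries

Let $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal W_1$ for the associated Wasserstein distance, and $\hat P_N$ for the empirical measure of $N$ independent draws from $P$. Edge weights lie in a compact interval $\mathcal A$. Node features lie in a compact convex set $\mathcal Z_0$.

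**Definition 2.1 (Random Graph Model).** An RGM $\Gamma=(W,P,f)$ on a measurable space $\mathcal X$ consists of a probability measure $P$, a symmetric measurable $W:\mathcal X^2\to\mathcal A$, and a measurable $f:\mathcal X\to\mathcal Z_0$. A graph is sampled by drawing $x_i\sim P$ independently and setting $z_i=f(x_i)$ and $a_{ik}=W(x_i,x_k)$ for all $i,k$.

**Problem Formulation.** Class $j\in[C]$ has probability $\pi_j$ in both domains. Its source graphs have $N$ nodes and come from $\Gamma_S^j=(W_S^j,P_S^j,f_S^j)$. Its target graphs have $M$ nodes and come from $\Gamma_T^j$. For a hypothesis $h$ and a labeler $g$ with values in $\mathbb R^C$, the risks $\epsilon_S$ and $\epsilon_T$ are the expectations of $\|h(G)-g(G)\|_1$ in the two domains. As in Wan et al., both $h$ and $g$ are networks. Their architectures may differ.

**Definition 2.2 (MPNN).** Fix compact convex Euclidean sets $\mathcal Z_l,\mathcal M_l$ and maps
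$$
\Phi_l:\mathcal Z_{l-1}^2\times\mathcal A\to\mathcal M_l,\qquad \Psi_l:\mathcal Z_{l-1}\times\mathcal M_l\to\mathcal Z_l,\qquad \Upsilon:\mathcal Z_T\to\mathbb R^C .
$$
On an RGM $(W,\nu,f)$, put $z^{(0)}=f$ and
$$
z^{(l)}(x)=\Psi_l\Big(z^{(l-1)}(x),\int\Phi_l\big(z^{(l-1)}(x),z^{(l-1)}(y),W(x,y)\big)\,d\nu(y)\Big).
$$
The output is $\Upsilon(\int z^{(T)}d\nu)$. The output on a sampled graph is obtained by taking $\nu$ to be the empirical measure of its latent points. The network is Lipschitz, $C^k$ or analytic if all its maps are so on neighborhoods of their domains.

Mean aggregation is obtained by passing $(a\Phi,a)$ and dividing in the update. It fits the definition when $\mathcal A\subset(0,\infty)$. With tanh, sigmoid, softplus or GELU activations, the network is then analytic. Remark A.1 treats kernels for which only the degree is bounded below.

Fix $(W_S^j,f_S^j)$. Each coordinate $u$ of $h-g$ is then a real functional $u(\nu)$ of the latent measure. Write
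$$
D^ku(\nu)[\xi_1,\dots,\xi_k]=\partial_{t_1}\cdots\partial_{t_k}\,u\Big(\nu+\sum_i t_i\xi_i\Big)\Big|_{t=0}.
$$

**Lemma 2.3 (Derivatives of an MPNN).** Let $h,g$ be $C^k$. For each probability measure $\nu$ there is a symmetric function $\kappa_{k,\nu}$ on $\mathcal X^k$ such that
$$
D^ku(\nu)[\xi_1,\dots,\xi_k]=\int\kappa_{k,\nu}\,d\xi_1\cdots d\xi_k
$$
for all finite signed measures $\xi_i$. Put $L_k=\frac1{k!}\max_j\sum_u\sup_\nu\|\kappa_{k,\nu}\|_\infty$, where the sum is over the $C$ coordinates.

1. $L_k$ is bounded in terms of $k$ and the networks alone.
2. For analytic networks, $L_k\le B\Lambda^k$ for all $k$, with $B$ and $\Lambda\ge1$ depending only on the networks.
3. If $\mathcal X=[-1,1]^D$ and the networks, $W_S^j$ and $f_S^j$ are $C^\infty$, then every derivative of $\kappa_{k,\nu}$ is bounded uniformly in $\nu$.

**Problem Setting.** Choose any intermediate latent laws $Q^j$, and split the shift as
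$$
(W_S^j,P_S^j,f_S^j)\ \longrightarrow\ (W_S^j,Q^j,f_S^j)\ \longrightarrow\ \Gamma_T^j .
$$
The second step is measured by the *residual*
$$
\eta=\sum_j\pi_j\inf\ \mathbb E\Big[\frac1M\sum_i\|z_i-z_i'\|+\frac1{M^2}\sum_{i,k}|a_{ik}-a'_{ik}|\Big].
$$
The two graphs come from $(W_S^j,Q^j,f_S^j)$ and $\Gamma_T^j$. Their latent pairs are independent draws from a coupling of $Q^j$ and $P_T^j$, and the infimum is over this coupling. If only the latent law shifts, then $Q^j=P_T^j$ gives $\eta=0$.

**Model Assumptions.** Fix an integer $r\ge1$. We use either of the following.

**Assumption A (Reweighting).** The networks are $C^{r+1}$, $M=N$, and $\|dQ^j/dP_S^j-1\|_\infty\le\Delta\le1$ for all $j$.

**Assumption B (Transport and size).** $\mathcal X=[-1,1]^D$. The networks, $W_S^j$ and $f_S^j$ are $C^\infty$. Each $P_S^j$ dominates $p_0\lambda$, where $p_0>0$ and $\lambda$ is the uniform law. The $Q^j$ and $M$ are arbitrary, and
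$$
\Delta=\max_j\mathcal W_1(P_S^j,Q^j)+|1/N-1/M|^{1/2}.
$$

Assumption A imposes no dimension or continuity condition on the RGMs. Assumption B allows $Q^j$ to be singular with respect to $P_S^j$.

The baseline is the following standard estimate.

**Proposition 2.4 (Lipschitz Transfer).** For Lipschitz networks there is a constant $L_{\rm Lip}$, depending only on the networks, such that $\epsilon_T\le\epsilon_Q+L_{\rm Lip}\,\eta$. Here $\epsilon_Q$ is the risk on $M$-node graphs from the models $(W_S^j,Q^j,f_S^j)$.

Taking $Q^j=P_S^j$ and $M=N$ gives the usual additive bound.

## 3 Main Results

We state the main theorem and its consequences first. The subsections give the ingredients, and the appendices contain all proofs.

**Theorem 3.1 (Main Theorem).** Let $r\ge1$, $N\ge r+1$ and $\sigma=\sqrt{(r+1)/N}$. Under Assumption A or B,
$$
\epsilon_T\le\epsilon_S+\underbrace{\Delta(\Delta+\sigma)^{r-1}}_{\text{divergence}}\cdot\underbrace{K\sigma^{-r}}_{\text{geometry}}\cdot\underbrace{\big(\epsilon_S+L\sigma^r(\Delta+\sigma)\big)}_{\text{amplitude}}+L_{\rm Lip}\,\eta . \tag{2}
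$$

- Under Assumption A, $K=7^{r+1}$ and $L=L_{r+1}$.
- Under Assumption B, for any $\gamma>0$ one may take $K=cN^\gamma$ and $L=1$. The constant $c$ depends on $r,\gamma,C,D,p_0$, the architectures, and bounds on finitely many derivatives of the network maps, $W_S^j$ and $f_S^j$. It does not depend on $N$, $M$ or the $Q^j$.

The inequality is deterministic. It applies to trained hypotheses and may be optimized over $r$ and the $Q^j$. We abbreviate the product, without $K$, as
$$
\mathcal P_r(\epsilon,\Delta,L)=\Delta(\Delta+\sigma)^{r-1}\big[\epsilon\,\sigma^{-r}+L(\Delta+\sigma)\big].
$$

**Implication I (divergence): latent shift acts at higher order.** If $\epsilon_S\lesssim\sigma^{r+1}$ and $\Delta\ge\sigma$, the product is $O(K\Delta^{r+1})$. A Lipschitz bound gives $O(\Delta)$.

**Implication II (geometry): the graph size sets the amplification.** The quantity $\sigma^{2r}$ takes the place of the unknown eigenvalue $\lambda_r$ in (1). For $\Delta\ge\sigma$, the source risk is multiplied by about $(\Delta/\sigma)^r$, which is polynomial in $N$. At equal source risk, this factor is smaller for smaller training graphs, because they fluctuate more.

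**Implication III (amplitude): the leading term is observable.** The labeler enters only through $\epsilon_S$ and derivative bounds. Suppose the loss is at most $B_0$ and $\hat\epsilon_S$ is its mean over $m$ held-out source graphs. Chernoff's bound then gives $\epsilon_S\le2\hat\epsilon_S+2B_0t/m$ with probability at least $1-e^{-t}$.

**Corollary 3.2.** Let $\eta=0$. The networks may depend on $N$, provided their architectures and derivative bounds do not.

1. *(Optimal exponent.)* Let $a\ge\frac12\ge b>0$ and $r=\lfloor2a\rfloor$. Suppose $\epsilon_S\le N^{-a}$ and $\Delta\le N^{-b}$, and put
$$
E=\min\{a-r(\tfrac12-b),\ (r+1)b\}\ \ge\ 2ab .
$$
Then $\epsilon_T=O(N^{-E})$ under Assumption A, and $\epsilon_T\le N^{-E+o(1)}$ under Assumption B. In neither case can $E$ be increased.

2. *(Size transfer.)* Under Assumption B with $Q^j=P_S^j$, for all $\gamma,q>0$ there is $c$ such that
$$
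\epsilon_T\le c\,(N^\gamma\epsilon_S+N^{-q})\qquad\text{for all }M\ge N .
$$

3. *(Fixed shift.)* Under Assumption A, suppose the networks are analytic, $\Delta\le1/(28\Lambda)$, $k\ge2$ and $N\ge(28\Lambda)^2k$. If $\epsilon_S\le B(k/N)^{k/2}$, then $\epsilon_T\le3B\,2^{-k}$.

In part 3 the shift does not shrink with $N$, so for $Q^j\ne P_S^j$ the laws of the latent samples become asymptotically singular. A polynomially small source risk still guarantees any fixed target accuracy.

### 3.1 Pullback to the Boolean Cube

Let $\mathbb E_t$ denote expectation over $s\in\{\pm1\}^N$ with independent coordinates of mean $t$. We identify a function $F$ on the cube with its multilinear extension $\sum_S\hat F(S)\prod_{i\in S}s_i$. We write $\partial_SF$ for its mixed derivative in the variables of $S$, and $F^{\ge k}$ for its part of degree at least $k$.

**Lemma 3.3 (Splitting).** Let $|b|\le1$ and $\int b\,dP=0$. Draw $x_i^\pm\sim(1\pm b)P$, all independently and independently of $s$. Under $\mathbb E_t$, the points $x_i^{s_i}$ are i.i.d. with law $(1+tb)P$. For $C^k$ networks and every realization of the $x_i^\pm$, the function $F(s)=u\big(\frac1N\sum_i\delta_{x_i^{s_i}}\big)$ satisfies
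$$
|\partial_SF|\le k!\,L_k^uN^{-k}\qquad(|S|=k),
$$
where $L_k^u=\sup_\nu\|\kappa_{k,\nu}\|_\infty/k!$.

A reweighting of an arbitrary latent space thus becomes a change in the bias of $N$ coins.

### 3.2 Spectrum Truncation and Factorization

The next lemma replaces the spectral assumption. It shows that a truncation made under the source law stays accurate under the target law.

**Lemma 3.4 (Truncation under Shift).** Let $k\ge1$, and suppose $|\partial_SF|\le A$ on the cube whenever $|S|=k$. Then for $t\in[0,1]$,
$$
\big(\mathbb E_t(F^{\ge k})^2\big)^{1/2}\le\frac{AN^k}{k!}\Big(t+\sqrt{k/N}\Big)^k .
$$

**Proposition 3.5 (Transfer on the Cube).** Suppose $|\partial_SF|\le(r+1)!\,LN^{-(r+1)}$ whenever $|S|=r+1$. Then for $\Delta\in[0,1]$,
$$
\mathbb E_\Delta|F|\le\mathbb E_0|F|+7^{r+1}\,\mathcal P_r(\mathbb E_0|F|,\Delta,L).
$$

If exact truncation is assumed instead, a short argument already improves the amplitude in (1).

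**Proposition 3.6 (Assumed Truncation).** Let $\mathsf k$ be a matrix-valued kernel on graphs with $\|\mathsf k(G,G)\|_{\rm op}\le\bar k$. Suppose the coordinatewise loss $\ell=|h-g|$ lies in the span of the top $r$ eigenfunctions of its integral operator on $L_2(\mu)$, with $\lambda_r>0$. Let $\epsilon_\mu$ be the risk under $\mu$. Let $\mathcal W_{\mathsf k}$ be the transport distance between the domains for the cost $\|\mathsf k_G\mathbf 1-\mathsf k_{G'}\mathbf 1\|_{\mathcal H}$. Then
$$
\epsilon_T\le\epsilon_S+\mathcal W_{\mathsf k}\min\Big\{\sqrt{\|\ell\|_\infty\,\epsilon_\mu/\lambda_r},\ \sqrt{\bar k}\,\epsilon_\mu/\lambda_r\Big\}.
$$

Wan et al. derive (1) as an upper estimate of $\mathcal W_{\mathsf k}\sqrt{C/\lambda_r}\,\|\ell\|_\infty$. Since $\epsilon_\mu\le C\|\ell\|_\infty$, Proposition 3.6 is never worse. When $\mu$ is the source law, its penalty vanishes with $\epsilon_S$.

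### 3.3 Hypothesis Disagreement under Transport

Under Assumption B the target need not be a reweighting of the source. We therefore bound the derivatives of $u$ in all directions.

Let $e_n$, $n\in\mathbb N_0^D$, be the tensor Legendre polynomials, orthonormal in $L_2(\lambda)$. Put $\langle n\rangle=\prod_{i\le D}(1+n_i)$. For a tuple $\mathbf n=(n^1,\dots,n^k)$, put $\langle\mathbf n\rangle=\prod_i\langle n^i\rangle$. For a measure $\xi$ of total mass zero, and a function $\kappa$ on $\mathcal X^k$ with Legendre coefficients $\hat\kappa(\mathbf n)$, define
$$
\|\xi\|_*=\sum_{n\ne0}\langle n\rangle^{-5}\Big|\int e_n\,d\xi\Big|,\qquad
[\kappa]=\sup_{n^1,\dots,n^k\ne0}\langle\mathbf n\rangle^5|\hat\kappa(\mathbf n)| .
$$

**Proposition 3.7 (Risk Controls Derivatives).** Under Assumption B, let $N\ge r+1$, $P=P_S^j$ and $\epsilon=\mathbb E|u(\hat P_N)|$. For every $\gamma>0$,
$$
[\kappa_{k,P}]\le cN^{k/2+\gamma}\big(\epsilon+N^{-(r+1)/2}\big),\qquad 1\le k\le r,
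$$
where $c$ has the dependence stated in Theorem 3.1.

The left side does not involve a graph size. This is what allows transfer to $M\ne N$.

## 4 Tightness

All examples have one class, one output, $g=0$ and $M=N$. The source model has $\mathcal X=[-1,1]$, $P$ uniform, $W\equiv1$ and $f(x)=x$. Let $dQ_\Delta/dP=1+\Delta\,\mathrm{sgn}(x)$. Then $\mathcal W_1(P,Q_\Delta)=\Delta/2$, so this shift tests both assumptions.

**Theorem 4.1 (Matching Lower Bound).** Let $r\ge1$, $N\ge r+1$, $\Delta\in[0,1]$ and $\sigma^{r+1}\le\epsilon\le\sigma^r$. For the target latent law $Q_\Delta$, there is a polynomial network with $|h|\le1$, $L_{r+1}\le1$ and $\epsilon_S\le\epsilon$ such that
$$
\epsilon_T-\epsilon_S\ge\tfrac12\,39^{-(r+1)}\,\mathcal P_r(\epsilon,\Delta,1).
$$
Its derivatives are bounded in terms of $r$ alone.

In this range of source risks, (2) under Assumption A is therefore optimal simultaneously in $\epsilon$, $\Delta$ and $N$, up to a factor exponential in $r$.

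**Proposition 4.2 (Smoothness and the Residual Are Needed).**

1. For the target law $Q_\Delta$, a single ReLU unit has $\epsilon_S\le e^{-N\Delta^2/32}$ and $\epsilon_T\ge\Delta/4$.
2. Let $N\ge2$ and $0\le\theta\le\frac12$. Keep $P$ and $f$, and take the target kernel $1+\theta xy$, so that $\Delta=0$ and $\eta\le\theta$. A fixed analytic network with mean aggregation has $\epsilon_S=0$ and $\epsilon_T\ge\theta/54$.

## 5 Conclusion

For smooth MPNNs, the penalty for latent shift factorizes without a spectral assumption. Its worst-case size is determined by the shift, the graph size and the source risk. General kernel shifts must be paid for additively. We have not determined the smallest possible replacement for $N^\gamma$ under Assumption B, and our lower bounds treat only $M=N$.

# Supplementary Material

Throughout, $\rho=\Delta+\sigma$. The classical facts (F1)–(F4) are stated in Appendix F.

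## A Regularity of MPNNs

**Proof of Lemma 2.3.** Multiply each network map by a smooth cutoff equal to $1$ near its domain. The network is then defined for every finite signed measure. By convexity of the domains, its values at probability measures do not change.

Every intermediate quantity has the form $v(\omega;\nu)$, where $\omega$ is a tuple of at most two latent points. We show by induction that $v$ is $C^k$ along finite-dimensional affine families of measures. We also show that for $m\le k$ its $m$-th derivative has a symmetric measurable kernel $v_m(\omega,y_1,\dots,y_m;\nu)$, bounded uniformly when $\nu$ has bounded total variation. Here $v_0=v$.

This holds for $f$ and $W$, which do not depend on $\nu$. The network is built from them by two operations.

For a composition $\phi(v)$, the chain rule gives the kernel
$$
\sum_{\Pi}D^{|\Pi|}\phi(v(\omega))\big[v_{|I|}(\omega,y_I):I\in\Pi\big],
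$$
where $\Pi$ ranges over the partitions of $[m]$.

For an integral $\int v(\omega,y;\nu)\,d\nu(y)$, dominated convergence and the product rule give the kernel
$$
\int v_m(\omega,y,y_{[m]})\,d\nu(y)+\sum_{i=1}^m v_{m-1}(\omega,y_i,y_{[m]\setminus i}).
$$

Both formulas preserve symmetry and boundedness, which proves the representation and part 1. In the setting of part 3, they also preserve uniform bounds on all derivatives in the latent variables. Each such bound uses finitely many derivatives of the data.

For part 2, extend the original maps holomorphically to complex neighborhoods of their domains, with bounded values and derivatives. Let $\nu$ be a probability measure, and let $\xi$ be a complex measure of total variation at most $R$. Suppose that replacing $\nu$ by $\nu+\xi$ changes $z^{(l-1)}$ by at most $c_{l-1}R$. Then it changes the next integral by at most
$$
2\,\mathrm{Lip}(\Phi_l)\,c_{l-1}R+R\sup\|\Phi_l\|,
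$$
and so changes $z^{(l)}$ by at most $c_lR$. Pooling is treated in the same way. For a small $R$ depending only on the networks, all arguments therefore stay in those neighborhoods.

Hence $t\mapsto u(\nu+\sum_it_i\delta_{y_i})$ is holomorphic on the polydisc $|t_i|<R/k$ and bounded there by some $B'$. Cauchy's estimate gives $|\kappa_{k,\nu}(y)|\le B'(k/R)^k\le B'k!\,(e/R)^k$. ∎

**Proof of Proposition 2.4.** For two coupled graphs, let $d_l$ be the average distance between corresponding layer-$l$ features. Put $\bar a=M^{-2}\sum_{i,k}|a_{ik}-a'_{ik}|$. Then
$$
d_l\le\mathrm{Lip}(\Psi_l)\big(d_{l-1}+\mathrm{Lip}(\Phi_l)(2d_{l-1}+\bar a)\big).
$$
Iterating this for both networks shows that the losses differ by at most $L_{\rm Lip}(d_0+\bar a)$. Take expectations and minimize over the coupling. ∎

**Remark A.1.** Suppose that $0\le W\le W_{\max}$ and that only $\int W(x,y)\,dP(y)\ge d_{\min}$ is known, in both domains. In the mean aggregation, replace $1/d$ by a smooth function that agrees with it on $[d_{\min}/2,W_{\max}]$. By (F2) and a union bound, this changes the output on a graph with $n\ge4$ nodes with probability at most $n\exp(-nd_{\min}^2/(8W_{\max}^2))$. For bounded outputs, Theorem 3.1 thus applies with exponentially small corrections to the two risks.

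## B Transfer on the Boolean Cube

**Proof of Lemma 3.3.** The law of $x_i^{s_i}$ is $\frac{1+t}2(1+b)P+\frac{1-t}2(1-b)P=(1+tb)P$.

Put $\zeta_i=(\delta_{x_i^+}-\delta_{x_i^-})/2$, which has total variation at most $1$. For $s\in[-1,1]^N$, define the probability measure
$$
\nu_s=\frac1{2N}\sum_i\big(\delta_{x_i^+}+\delta_{x_i^-}\big)+\frac1N\sum_is_i\zeta_i . \tag{3}
$$
Then $F(s)=u(\nu_s)$ at the vertices. By the fundamental theorem of calculus, the value of $\partial_SF$ at a vertex is the average over $s_S\in[-1,1]^S$ of $N^{-k}D^ku(\nu_s)[\zeta_i:i\in S]$. Lemma 2.3 bounds this by $k!L_k^uN^{-k}$. ∎

**Proof of Lemma 3.4.** Let $H=F^{\ge k}$. For $|S|=k$ we have $\partial_SH=\partial_SF$. By multilinearity, $|\partial_SH|\le A$ on all of $[-1,1]^N$.

The expansion $H(s)=\sum_S\partial_SH(t\mathbf 1)\prod_{i\in S}(s_i-t)$ is orthogonal under $\mathbb E_t$, so
$$
\mathbb E_tH^2=\sum_S(1-t^2)^{|S|}\big(\partial_SH(t\mathbf 1)\big)^2 . \tag{4}
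$$

Let $|S|=m<k$. The polynomial $\tau\mapsto\partial_SH(\tau\mathbf 1)$ has no terms of degree below $k-m$. Its derivative of order $k-m$ is at most $N^{k-m}A$ in absolute value on $[0,1]$. Taylor's theorem gives
$$
|\partial_SH(t\mathbf 1)|\le A\,(Nt)^{k-m}/(k-m)! .
$$

Applying (4) to each $\partial_{S'}H$ with $|S'|=k$ shows that the terms of (4) with $|S|\ge k$ sum to at most
$$
\sum_{|S'|=k}\mathbb E_t(\partial_{S'}H)^2\le\binom NkA^2 .
$$

Now use $\binom Nm\le N^m/m!$ and subadditivity of the square root:
$$
(\mathbb E_tH^2)^{1/2}\le A\sum_{m=0}^k\sqrt{\frac{N^m}{m!}}\,\frac{(Nt)^{k-m}}{(k-m)!}
=\frac{AN^k}{k!}\sum_{m=0}^k\binom km\sqrt{\frac{m!}{N^m}}\;t^{k-m}.
$$
Since $m!\le k^m$, the binomial theorem finishes the proof. ∎

**Lemma B.1.** If $w$ has degree at most $k$ and $0\le t\le\Delta\le1$, then
$$
\mathbb E_t|w|\le e^{(r+1)/2}(\rho/\sigma)^k\,(\mathbb E_0w^2)^{1/2}.
$$

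*Proof.* Put $z=\sigma/\rho$ and $\tilde w(s)=w(s/z)$. By Parseval, $\mathbb E_0\tilde w^2\le z^{-2k}\,\mathbb E_0w^2$.

Form $s'$ by keeping each $s_i$ independently with probability $z$, and otherwise replacing it by a uniform sign. Then $w(s)=\mathbb E[\tilde w(s')\mid s]$, and $s'$ has bias $zt$ when $s$ has bias $t$. The density of the bias-$zt$ law with respect to the uniform law has second moment $(1+z^2t^2)^N$. Jensen and Cauchy–Schwarz give
$$
\mathbb E_t|w|\le\mathbb E_{zt}|\tilde w|\le(1+z^2t^2)^{N/2}z^{-k}(\mathbb E_0w^2)^{1/2}.
$$
Finally, $zt\le\sigma$ and $N\sigma^2=r+1$. ∎

**Proof of Proposition 3.5.** Put $\epsilon=\mathbb E_0|F|$ and $v=F-F^{\ge r+1}$. Lemma 3.4 at $t=0$ gives $\mathbb E_0|F-v|\le L\sigma^{r+1}$. By (F1),
$$
(\mathbb E_0v^2)^{1/2}\le e^r(\epsilon+L\sigma^{r+1}). \tag{5}
$$

The quantity $\mathbb E_t|F|$ is the multilinear extension of $|F|$ evaluated at $t\mathbf 1$. Therefore
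$$
\frac d{dt}\mathbb E_t|F|=\sum_i\mathbb E_t\,\partial_i|F|\le\sum_i\mathbb E_t|\partial_iv|+\sum_i\mathbb E_t\big|(\partial_iF)^{\ge r}\big| ,
$$
where we used $\big|\partial_i|F|\big|\le|\partial_iF|$ on the cube and $\partial_iF=\partial_iv+(\partial_iF)^{\ge r}$.

Let $t\le\Delta$. Apply Lemma 3.4 to each $\partial_iF$ with $k=r$. The second sum is then at most $(r+1)L\rho^r$.

For the first sum, Cauchy–Schwarz and Parseval give
$$
\sum_i\big(\mathbb E_0(\partial_iv)^2\big)^{1/2}\le\sqrt{Nr}\,(\mathbb E_0v^2)^{1/2},
$$
and $\sqrt{Nr}\le(r+1)/\sigma$. Each $\partial_iv$ has degree at most $r-1$, so Lemma B.1 and (5) yield
$$
\frac d{dt}\mathbb E_t|F|\le(r+1)\rho^{r-1}\Big[e^{(3r+1)/2}\big(\epsilon\sigma^{-r}+L\sigma\big)+L\rho\Big].
$$
We have $\sigma\le\rho$ and
$$
(r+1)\big(e^{(3r+1)/2}+1\big)\le e^{(1/e+3/2)(r+1)}\le7^{r+1}.
$$
Integrating over $t\in[0,\Delta]$ proves the claim. ∎

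**Proof of Proposition 3.6.** The reproducing property gives $\|\ell(G)\|_1=\langle\ell,\mathsf k_G\mathbf 1\rangle_{\mathcal H}$. Hence $\epsilon_T-\epsilon_S\le\|\ell\|_{\mathcal H}\mathcal W_{\mathsf k}$, as in Wan et al. Truncation gives
$$
\|\ell\|_{\mathcal H}^2\le\lambda_r^{-1}\int\|\ell\|^2d\mu\le\lambda_r^{-1}\|\ell\|_\infty\,\epsilon_\mu .
$$
This is the first bound. Substituting $\|\ell\|_\infty\le\sqrt{\bar k}\,\|\ell\|_{\mathcal H}$ gives the second. ∎

## C Bounding Transport and Size Shift

Assumption B holds throughout this appendix. Fix a class and a coordinate $u$, and write $P,Q$ for $P_S^j,Q^j$. The constant $c$ may change from line to line, with the dependence stated in Theorem 3.1.

### C.1 Norm Estimates

By (F3), $\|e_n\|_\infty\le\langle n\rangle$ and $\mathrm{Lip}(e_n)\le\sqrt D\,\langle n\rangle^3$. Since $\sum_n\langle n\rangle^{-2}<\infty$,
$$
\|\delta_x-\delta_y\|_*\le c\|x-y\|,\qquad\|Q-P\|_*\le c\,\mathcal W_1(P,Q). \tag{6}
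$$

Let $\hat\nu_m$ be the empirical measure of the first $m$ terms of an i.i.d. sequence with law $\nu$. Minkowski's inequality over $n$ gives, for every $p\ge1$,
$$
\big(\mathbb E\|\hat\nu_m-\nu\|_*^p\big)^{1/p}\le \frac{c_p}{\sqrt m},\qquad
\big(\mathbb E\|\hat\nu_M-\hat\nu_N\|_*^2\big)^{1/2}\le c\,\Big|\frac1N-\frac1M\Big|^{1/2}. \tag{7}
$$
The first bound uses (F2). The second uses that the difference of two nested sample means has $|1/N-1/M|$ times the variance of one term.

Let $\kappa$ be smooth on $\mathcal X^k$. Applying the operator in (F3) $q$ times in each coordinate gives
$$
|\hat\kappa(\mathbf n)|\le c_q\langle\mathbf n\rangle^{-q}. \tag{8}
$$
By Lemma 2.3(3), this holds for $\kappa_{k,\nu}$ uniformly in $\nu$. In particular, $[\kappa_{k,\nu}]\le c$ and the Legendre series converges uniformly. Integrating it term by term, we obtain for measures $\xi_i$ of total mass zero
$$
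\big|D^ku(\nu)[\xi_1,\dots,\xi_k]\big|\le[\kappa_{k,\nu}]\prod_i\|\xi_i\|_* . \tag{9}
$$

### C.2 Proof of Proposition 3.7

Put $\xi=\hat P_N-P$, $\tau=N^{-(r+1)/2}$ and $\beta=\gamma/r$. Define
$$
V_k=\sum_{m=0}^k\frac1{m!}D^mu(P)[\xi,\dots,\xi],\qquad E_k=\mathbb E|V_k|+\tau .
$$
The segment from $P$ to $\hat P_N$ consists of probability measures. Taylor's theorem and (9) give $|u(\hat P_N)-V_r|\le c\|\xi\|_*^{r+1}$. By (7),
$$
E_r\le c(\epsilon+\tau). \tag{10}
$$

*Step 1: reweighting directions.* Let $1\le k\le r$, $|b|\le1$ and $\int b\,dP=0$. Realize $\hat P_N$ as $\nu_s$ in (3), with $s$ uniform.

Given the $x_i^\pm$, the function $s\mapsto V_k$ has degree at most $k$. A monomial in $k$ distinct variables can arise only from the term $m=k$. Thus
$$
\hat V_k(S)=N^{-k}D^ku(P)[\zeta_i:i\in S]\qquad(|S|=k).
$$
The $\zeta_i$ are independent with mean $bP$. By the kernel representation and Fubini, this coefficient has expectation $N^{-k}D^ku(P)[bP,\dots,bP]$.

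Cauchy–Schwarz, Parseval and (F1), applied conditionally on the $x_i^\pm$, give
$$
\binom NkN^{-k}\big|D^ku(P)[bP,\dots,bP]\big|\le\mathbb E\sum_{|S|=k}|\hat V_k(S)|\le\binom Nk^{1/2}e^kE_k .
$$
Use $\binom Nk\ge(N/k)^k$ and then (F4). For all bounded $b_i$ with $\int b_i\,dP=0$,
$$
\big|D^ku(P)[b_1P,\dots,b_kP]\big|\le cN^{k/2}E_k\prod_i\|b_i\|_\infty . \tag{11}
$$

*Step 2: all directions.* For $n\ne0$ we have $e_n\lambda=bP$ with $b=e_n\,d\lambda/dP$. This $b$ has $P$-mean zero and $\|b\|_\infty\le\langle n\rangle/p_0$. So (11) gives
$$
|\hat\kappa_{k,P}(\mathbf n)|\le c\langle\mathbf n\rangle N^{k/2}E_k
$$
whenever all $n^i\ne0$.

Use this bound when $\langle\mathbf n\rangle\le N^{\beta/6}$. Otherwise use (8), with $q$ so large that $(q-5)\beta/6\ge(r+1)/2$. In that case $\langle\mathbf n\rangle^5|\hat\kappa_{k,P}(\mathbf n)|\le c\tau\le cE_k$. Together,
$$
[\kappa_{k,P}]\le cN^{k/2+\beta}E_k . \tag{12}
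$$

*Step 3: descent in the degree.* By (9), (7) and (12),
$$
E_{k-1}\le E_k+[\kappa_{k,P}]\,\mathbb E\|\xi\|_*^k\le cN^\beta E_k .
$$
Starting from (10), we get $E_k\le cN^{(r-k)\beta}(\epsilon+\tau)$. Substitute this into (12) and use $(r-k+1)\beta\le\gamma$. ∎

### C.3 The Transfer Estimate

**Lemma C.1.** With $\epsilon=\mathbb E|u(\hat P_N)|$,
$$
\mathbb E|u(\hat Q_M)|\le\epsilon+cN^\gamma\,\mathcal P_r(\epsilon,\Delta,1).
$$

*Proof.* Draw pairs $(x_i,y_i)$ independently from an optimal $\mathcal W_1$ coupling of $P$ and $Q$. Build $\hat P_N$ from the $x_i$ and $\hat Q_M$ from the $y_i$. Put
$$
\zeta=\hat Q_M-\hat P_N,\qquad R=\|\hat P_N-P\|_*+\|\hat Q_M-P\|_* .
$$
Both $N^{-1/2}$ and $M^{-1/2}$ are at most $\rho$. So (6) and (7) give $(\mathbb ER^p)^{1/p}\le c_p\rho$.

We claim that
$$
\mathbb E\big[\|\zeta\|_*R^m\big]\le c\Delta\rho^m\qquad(0\le m\le r). \tag{13}
$$
By (6),
$$
\|\zeta\|_*\le\|\hat Q_M-\hat Q_N\|_*+\frac cN\sum_{i\le N}\|x_i-y_i\| .
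$$
The first term contributes at most $c\Delta\rho^m$, by (7) and Cauchy–Schwarz. For the second, let $R^{(i)}$ be $R$ with the $i$-th pair resampled. It has the law of $R$, is independent of $(x_i,y_i)$, and satisfies $R\le R^{(i)}+c/N+c/M$. Hence
$$
\mathbb E\big[\|x_i-y_i\|R^m\big]\le c\,\mathcal W_1(P,Q)\rho^m,
$$
which proves (13).

Every $\nu$ on the segment from $\hat P_N$ to $\hat Q_M$ satisfies $\|\nu-P\|_*\le R$. Expand $Du(\nu)[\zeta]$ around $P$, apply (9), and integrate along the segment:
$$
|u(\hat Q_M)-u(\hat P_N)|\le\|\zeta\|_*\Big(\sum_{k=1}^r[\kappa_{k,P}]R^{k-1}+cR^r\Big).
$$
By (13) and Proposition 3.7, the expectation is at most
$$
c\Delta\Big(N^\gamma\big(\epsilon+N^{-(r+1)/2}\big)\sum_{k=1}^rN^{k/2}\rho^{k-1}+\rho^r\Big).
$$
Since $\sqrt N\rho\ge1$, the sum is at most $r$ times its last term. The whole expression is therefore at most $cN^\gamma\Delta\rho^{r-1}(\epsilon\sigma^{-r}+\rho)$. ∎

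## D Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** By Proposition 2.4, it suffices to show that $\epsilon_Q\le\epsilon_S+K\mathcal P_r(\epsilon_S,\Delta,L)$.

Under Assumption A, the case $\Delta=0$ is trivial. Otherwise fix a class and a coordinate $u$, and apply Lemma 3.3 with $b=(dQ/dP-1)/\Delta$. Apply Proposition 3.5 conditionally on the $x_i^\pm$. The function $\mathcal P_r$ is linear in the pair $(\epsilon,L)$, so taking expectations gives
$$
\mathbb E|u(\hat Q_N)|\le\mathbb E|u(\hat P_N)|+7^{r+1}\,\mathcal P_r\big(\mathbb E|u(\hat P_N)|,\Delta,L^u_{r+1}\big).
$$
Sum over the coordinates and average over the classes.

Under Assumption B, sum and average Lemma C.1 in the same way, absorbing a factor $C$ into $c$. ∎

**Proof of Corollary 3.2.**

*Part 1.* Here $\rho=O(N^{-b})$, so
$$
\epsilon_S+\mathcal P_r=O\big(N^{-a+r(1/2-b)}+N^{-(r+1)b}\big).
$$
The inequalities $r\le2a<r+1$ give $E\ge2ab$. They also give $\sigma^{r+1}\le N^{-a}\le\sigma^r$ for large $N$. Theorem 4.1 with $\epsilon=N^{-a}$ and $\Delta=N^{-b}$ then shows that $E$ is optimal.

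*Part 2.* Here $\Delta\le\sigma$, so $\mathcal P_r\le c(\epsilon_S+N^{-(r+1)/2})$. Choose $r$ with $(r+1)/2\ge q+\gamma$. The sizes $N\le r$ are covered by enlarging $c$, since the loss is bounded.

*Part 3.* Take $r=k-1$. Then $\rho\le1/(14\Lambda)$ and $\epsilon_S\le B\sigma^k\le B2^{-k}$. The penalty is at most
$$
7^k\Delta\rho^{k-2}\big(B\sigma+B\Lambda^k\rho\big)\le2B(7\Lambda\rho)^k\le2B\,2^{-k}.\qquad∎
$$

## E Proofs of the Lower Bounds

Bars denote averages over the nodes. Couple $x\sim P$ with $y\sim Q_\Delta$ by reflecting each negative $x$ with probability $\Delta$. Then $y\ge x$ and $\mathbb E(y-x)=\Delta/2$. This also shows that $\mathcal W_1(P,Q_\Delta)=\Delta/2$.

**Proof of Theorem 4.1.** For $k\in\{r,r+1\}$, let $\phi(t)=|t+2\sigma|^k$ and $J_k=\mathbb E\phi(\bar y)-\mathbb E\phi(\bar x)$. Khintchine's inequality, applied conditionally on the $|x_i|$, gives $(\mathbb E|\bar x|^k)^{1/k}\le\sigma$. Hence
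$$
\mathbb E\phi(\bar x)\le(3\sigma)^k . \tag{14}
$$
We claim that
$$
J_k\ge13^{-k}\Delta\rho^{k-1}. \tag{15}
$$

*Case $\Delta\ge12\sigma$.* Jensen's inequality and (14) give $J_k\ge(\Delta/2)^k-(\Delta/4)^k\ge(\Delta/4)^k$. This implies (15), because $\Delta\ge\rho/2$.

*Case $\Delta<12\sigma$.* Convexity and exchangeability give $J_k\ge\mathbb E[\phi'(\bar x)(y_1-x_1)]$. Condition on $(x_1,y_1)$ and write $\bar x+2\sigma=a+X$, where
$$
a=2\sigma+x_1/N\ge\sigma,\qquad X=\frac1N\sum_{i\ge2}x_i .
$$
The variable $X$ is symmetric, with variance at most $\sigma^2/6$.

If $k=1$, the conditional mean of $\phi'(\bar x)$ is $\Pr(|X|<a)$, which is at least $5/6$ by Chebyshev's inequality.

If $k\ge2$, put $\psi(t)=\mathrm{sgn}(t)|t|^{k-1}$. The function $t\mapsto\psi(a+t)+\psi(a-t)$ is nondecreasing for $t\ge0$. So the conditional mean is at least $ka^{k-1}$.

For every $k$ we obtain $J_k\ge\Delta\sigma^{k-1}/3$. This implies (15), because $\sigma\ge\rho/13$.

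Now let $h_k=((\bar x+2\sigma)/3)^k$, which is mean pooling followed by a polynomial. It satisfies $|h_k|\le1$ and $L_{r+1}\le1$. By (14), its source risk is at most $\sigma^k$. By (15), its risk increases under the shift by at least $39^{-k}\Delta\rho^{k-1}$.

Both $h_{r+1}$ and $\epsilon\sigma^{-r}h_r$ therefore have source risk at most $\epsilon$. Their risk increases sum to at least $39^{-(r+1)}\mathcal P_r(\epsilon,\Delta,1)$. Take the one with the larger increase. ∎

**Proof of Proposition 4.2.**

*Part 1.* Take $h=(\bar x-\Delta/4)_+$. The source bound follows from (F2). The target bound follows from Jensen's inequality, since the target mean is $\Delta/2$.

*Part 2.* Let $m_i=\sum_ka_{ik}x_k/\sum_ka_{ik}$ and $h=\frac1N\sum_ix_im_i-\bar x^2$. This is an analytic network with $\mathcal A=[\frac12,\frac32]$. On the source, $m_i=\bar x$, so $h=0$.

On the target, put $V=\overline{x^2}-\bar x^2$. Then
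$$
m_i-\bar x=\frac{\theta x_iV}{1+\theta x_i\bar x},\qquad
h=\frac{\theta V}N\sum_i\frac{x_i^2}{1+\theta x_i\bar x}\ge\frac23\theta V^2 .
$$
Since $\mathbb EV=(N-1)/(3N)\ge1/6$, we get $\epsilon_T\ge\theta/54$. ∎

## F Third-Party Results

**(F1) Hypercontractivity** (O'Donnell, 2014, Theorem 9.22). If $v:\{\pm1\}^N\to\mathbb R$ has degree at most $k$, then $(\mathbb E_0v^2)^{1/2}\le e^k\,\mathbb E_0|v|$.

**(F2) Hoeffding and Khintchine inequalities.** Let $X_1,\dots,X_m$ be independent, each with range in an interval of length $b$. Then $\Pr(\bar X-\mathbb E\bar X\ge t)\le e^{-2mt^2/b^2}$. Consequently $\|\bar X-\mathbb E\bar X\|_{L_p}\le c_pb/\sqrt m$. For independent uniform signs $s_i$ and $p\ge1$, we have $\|\sum_ia_is_i\|_{L_p}\le\sqrt p\,\|a\|$.

**(F3) Legendre polynomials** (Szegő, 1975). The Legendre polynomials orthonormal for the uniform law on $[-1,1]$ form a complete system. They satisfy $\|e_n\|_\infty=\sqrt{2n+1}$ and $\|e_n'\|_\infty=\sqrt{2n+1}\,n(n+1)/2$. They are eigenfunctions of $1-\frac d{dx}(1-x^2)\frac d{dx}$ with eigenvalues $1+n(n+1)$. This operator is symmetric on $C^\infty([-1,1])$.

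**(F4) Polarization.** A symmetric $k$-linear form $A$ on a normed space satisfies
$$
|A[b_1,\dots,b_k]|\le\frac{k^k}{k!}\,\sup_{\|b\|\le1}|A[b,\dots,b]|\,\prod_i\|b_i\| .
$$
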